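\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\cc}{\mathbb{C}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}

\begin{document}

\title{A Sharp Threshold for Uniqueness, Robust Stability, and Tractability of Equilibria in Lossy AC Networks with Ideal Sources and Constant-Power Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An equilibrium-free certificate proves that the equilibria in a given region are stable. It does not tell whether such an equilibrium exists, whether another certificate would select a different one, or how far certification can reach. We answer these questions for reciprocal AC networks with fixed source phasors and constant-power loads. The topology, the $R/X$ ratios, and the power factors are arbitrary. The answers depend on one number $\sigma$, the spectral norm of the bus impedance matrix scaled by the load admittance magnitudes. An equilibrium has $\sigma<1$ if and only if it has a strict local delta dissipativity certificate whose load regions are lower bounds on voltage magnitude. This holds if and only if it is well posed and locally exponentially stable for all stable load dynamics whose gain never exceeds their steady-state gain. Any two equilibria satisfy $\sigma\sigma'\ge1$, so at most one has these properties. If the driving-point impedances are nonzero, an algorithm either computes that equilibrium or proves that none has $\sigma\le1-\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$. For every fixed $\varepsilon>0$, deciding whether an equilibrium with $\sigma\le1+\varepsilon$ exists is strongly NP-hard. Uniqueness extends to nonlinear sources that are certified on convex regions by supply rates concave in the output, with the loads certified by their gains.
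\end{abstract}

\section{Introduction}

\subsection{Motivation and Literature Review}
The operating point of a power system is determined by all of its devices together, and it moves with the load. A stability condition imposed on a single device should therefore not depend on it. Building on delta dissipativity \cite{schweidel}, Yang \emph{et al.} \cite{part1,part2} obtained such conditions for lossy networks. Each device proves local delta dissipativity (LDD) on a region of its own variables, and one matrix inequality couples the devices. Later work gives decentralized conditions \cite{yang26} and more flexible ports \cite{ru26}.

The theory in \cite{part1} is sufficient only, and it assumes that the certified region contains an equilibrium. Its example has one constant-power load and two equilibria. The high-voltage one is certified for load factors between $0.902$ and $1.075$, and the low-voltage one is not certified. A large network can have exponentially many equilibria, and each could be tested with a different certificate. To know what the method can deliver, one must understand all certificates at once.

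This leads to a basic question about AC power flow: is there a distinguished stable solution, and can it be found efficiently? There are satisfactory answers for DC grids \cite{jeeninga} and for radial networks with a uniform $R/X$ ratio \cite{radial}. For general lossy networks, fixed-point arguments give existence and uniqueness in a ball or polydisc under sufficient conditions on the loads \cite{bolognani,wang18,cuisun}. The monotone operator method of \cite{monotone} finds or excludes a solution in a domain computed by a semidefinite relaxation. These regions are inner estimates, not characterizations of a stability property. Stability under one particular load model does not single out a solution either, since several stable solutions can coexist \cite{nguyen14}. Moreover, AC feasibility with operating limits is NP-hard \cite{lehmann,bienstock}.

For a single load, the distinguished solution is the one at which the load impedance exceeds the Th\'evenin impedance in magnitude \cite{vu}. A multi-load version of this test, based on row sums, is sufficient for a nonsingular Jacobian \cite{cindex}. Sufficient conditions for stability under uncertain load dynamics are given in \cite{nguyen16}. We show that the spectral-norm version of the impedance test is exact.

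\subsection{Contributions and Novelty}
Consider a reciprocal network with fixed source phasors and constant-power loads. Let $Z$ be its impedance matrix at the load buses. For an equilibrium, put $m_i=|I_i|/|V_i|$ and
\[
\sigma=\big\|\operatorname{diag}(m)^{1/2}\,Z\,\operatorname{diag}(m)^{1/2}\big\|.
\]
The value $\sigma=1$ is a sharp threshold in three respects.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Uniqueness across certificates.} Distinct equilibria satisfy $\sigma\sigma'\ge1$ (Theorem~\ref{th:product}). At most one therefore has $\sigma<1$, whereas $n$ loads can produce $2^n$ equilibria with $\sigma\le1+\varepsilon$. Theorem~\ref{th:unique} extends uniqueness to nonlinear sources, for certificates that have convex source regions, output-concave source supply rates, and gain-type load supply rates.
\item \textbf{Exact certification.} The condition $\sigma<1$ is necessary and sufficient for a strict LDD certificate whose load regions are lower bounds on voltage magnitude. It is also necessary and sufficient for well-posedness and local exponential stability under all stable load dynamics whose gain peaks at steady state (Theorem~\ref{th:exact}).
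\item \textbf{A computational transition.} If all $Z_{ii}\ne0$, the equilibrium with $\sigma<1$ can be computed in polynomial time without an initial guess. The cost depends polynomially on the logarithm of the margin (Theorem~\ref{th:alg}). At any fixed distance above the threshold, existence is strongly NP-hard (Theorem~\ref{th:hard}).
\end{enumerate}

The main idea is to combine certificates by geometric means. Between two equilibria, the secant gain of a constant-power load is exactly the geometric mean of its two tangent gains. The network inequality is preserved by the same mean.

Several tools are borrowed. Lemma~\ref{le:mean} is a standard interpolation inequality; compare \cite{sezginer}. The use of Takagi's factorization to make a small-gain test exact for reciprocal matrices follows \cite{yamamoto}. Solving power flow as a monotone problem was proposed in \cite{monotone}, in voltage coordinates. That work also allows PV buses, which our algorithm does not.

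\subsection{Organization}
Section~\ref{sec:model} states the model. Sections~\ref{sec:unique}, \ref{sec:exact}, and \ref{sec:comp} treat uniqueness, exactness, and computation. Section~\ref{sec:example} gives an example, and Section~\ref{sec:end} concludes.

\emph{Notations}: $\jj=\sqrt{-1}$. A bar denotes conjugation, $\HH$ the conjugate transpose, and $\Id$ the identity. For a vector $v$, we write $[v]=\operatorname{diag}(v)$. Products, powers, and moduli of vectors are taken entrywise, as is $|Z|$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\rho$ is the spectral radius. We identify $\cc$ with $\rr^2$ when a map is only real-linear.

\section{Problem Formulation}\label{sec:model}

\subsection{Source and Load Buses}
Consider a balanced network of $N$ buses in a common $DQ$ frame. Buses $i=1,\dots,n$ are \emph{load buses}. Load $i$ has voltage $V_i\in\cc$ and draws the current $I_i\in\cc$. In steady state,
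\begin{equation}\label{eq:load}
V_i\bar I_i=S_i,\qquad S_i\in\cc\setminus\{0\}.
\end{equation}
No sign is imposed on $S_i$, so constant-power generation is included. We write
\[
m_i:=|I_i|/|V_i|=|S_i|/|V_i|^2 .
\]

The other buses $k\in\mathcal S$ are called \emph{sources}. As in \cite{part1}, each has an input $u_k\in\rr^2$ and an output $y_k\in\rr^2$, which are its voltage and drawn current in either order. Its steady states are described by
\begin{equation}\label{eq:source}
y_k=g_k(u_k),\qquad u_k\in\mathcal U_k,
\end{equation}
where $\mathcal U_k$ is convex and $g_k$ is continuously differentiable. Unloaded buses are a special case.

The admittance equations confine the port vector $\pi=(u,y,V,I)$ to a real subspace $\mathcal N\subset\rr^{4N}$ of dimension $2N$. An \emph{equilibrium} is a vector $\pi\in\mathcal N$ that satisfies \eqref{eq:load} and \eqref{eq:source}.

\subsection{Networks with Ideal Sources}
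Most of our results concern the standard model of the power flow solvability literature \cite{bolognani,wang18,cuisun}.

\begin{assumption}[\textit{Ideal sources}]\label{as:ideal}
Each bus in $\mathcal S$ is unloaded or has a fixed voltage phasor. The admittance matrix restricted to the buses without a fixed phasor is invertible.
\end{assumption}

The equilibria are then the solutions of
\begin{equation}\label{eq:pf}
V=E-ZI,\qquad V_i\bar I_i=S_i\quad(i=1,\dots,n),
\end{equation}
where $E\in\cc^n$ is the no-load voltage and $Z\in\cc^{n\times n}$. For a positive vector $m$, define
\begin{equation}\label{eq:sigma}
K(m):=[m]^{1/2}Z[m]^{1/2},\qquad \sigma(m):=\|K(m)\|.
\end{equation}

\begin{assumption}[\textit{Reciprocity}]\label{as:recip}
$Z=Z^\T$.
\end{assumption}

This holds for any network of lines, shunts, and transformers without phase shift.

\subsection{Problem Statement}
We ask how many equilibria can be certified when each may use its own certificate, which equilibria these are, and whether they can be found efficiently from the network and load data.

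\section{Uniqueness of the Certified Equilibrium}\label{sec:unique}

\subsection{Certificates}
A static device $y=h(u)$ is LDD on a region $\mathcal D$ with quadratic supply rate $w$ if $w(v,Dh(u)v)\ge0$ for all $u\in\mathcal D$ and $v\in\rr^2$ \cite{part1}. The derivative of the load current at a voltage $W$ is
\begin{equation}\label{eq:tangent}
\delta V_i\longmapsto-(\bar S_i/\bar W^2)\,\overline{\delta V_i}.
\end{equation}
Fix an equilibrium with load voltages $V^*$ and admittance magnitudes $m$. By \eqref{eq:tangent}, load $i$ is LDD on $\{|V_i|\ge|V_i^*|\}$ with the supply rate
\begin{equation}\label{eq:supply}
m_i|\delta V_i|^2-m_i^{-1}|\delta I_i|^2 .
\end{equation}
This region does not involve the voltage angle. We combine \eqref{eq:supply} with two conditions.

\begin{condition}[\textit{Source bus}]\label{con:source}
Each $k\in\mathcal S$ has a quadratic form $w_k$ on $\rr^2\times\rr^2$ that is concave in its second argument and satisfies $w_k(v,Dg_k(u)v)\ge0$ for all $u\in\mathcal U_k$ and $v\in\rr^2$.
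\end{condition}

\begin{condition}[\textit{Strict coupling}]\label{con:couple}
There are $p_i>0$ such that every nonzero $(\delta u,\delta y,\delta V,\delta I)\in\mathcal N$ satisfies
\[
\sum_{k\in\mathcal S}w_k(\delta u_k,\delta y_k)+\sum_{i=1}^np_i\big(m_i|\delta V_i|^2-m_i^{-1}|\delta I_i|^2\big)<0 .
\]
\end{condition}

\begin{definition}[\textit{Certified equilibrium}]
An equilibrium is certified if Conditions~\ref{con:source} and \ref{con:couple} hold at its vector $m$. The forms $w_k$ and the weights $p_i$ may depend on the equilibrium.
\end{definition}

\begin{remark}[\textit{Dynamic sources}]
The inequality in Condition~\ref{con:source} is the steady-state part of LDD. Suppose that a dynamic source satisfies the matrix inequality of \cite[Theorem~1]{part2} along its steady states. Evaluating that inequality on a tangent vector to the steady-state manifold gives $w_k(v,Dg_k(u)v)\ge0$. Concavity is an additional restriction. It holds for passivity, output-strict passivity, and gain bounds.
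\end{remark}

\subsection{Geometric Means of Certificates}

\begin{lemma}[\textit{Interpolation}]\label{le:mean}
For any matrix $L$ and positive diagonal matrices $A,A',B,B'$,
\[
\|(AA')^{1/2}L(BB')^{1/2}\|^2\le\|ALB\|\,\|A'LB'\| .
\]
\end{lemma}
\begin{proof}
Let $M$ be the matrix on the left. Put $C=(AA'^{-1})^{1/2}$ and $D=(BB'^{-1})^{1/2}$. Then $ALB=CMD$ and $A'LB'=C^{-1}MD^{-1}$. Hence $(A'LB')^\HH(ALB)=D^{-1}M^\HH MD$, whose spectral radius is $\|M\|^2$.
\end{proof}

\begin{lemma}[\textit{Secant gain of a load}]\label{le:secant}
Let $I=\chi mV$ and $I'=\chi m'V'$ be scalars, with $|\chi|=1$ and $m,m'>0$. Put $s=m|V|^2$ and $s'=m'|V'|^2$. Then
\begin{equation}\label{eq:secant}
|I-I'|^2-mm'|V-V'|^2=(m-m')(s-s').
\end{equation}
In particular, two steady states of a constant-power load satisfy $|I-I'|=\sqrt{mm'}\,|V-V'|$.
\end{lemma}
\begin{proof}
The cross terms on the left cancel, leaving $(m^2-mm')|V|^2+(m'^2-mm')|V'|^2$. For a constant-power load, $\chi=\bar S/|S|$ and $s=s'=|S|$.
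\end{proof}

\begin{theorem}[\textit{Uniqueness across certificates}]\label{th:unique}
The system \eqref{eq:load}, \eqref{eq:source} has at most one certified equilibrium.
\end{theorem}
\begin{proof}
Let $\pi$ and $\pi'$ be certified, with data $(m,w,p)$ and $(m',w',p')$. Define
\[
\Gamma_k:=\int_0^1Dg_k\big(u_k'+t(u_k-u_k')\big)\,dt,\qquad
\mathcal M:=\{\delta\pi\in\mathcal N:\ \delta y_k=\Gamma_k\delta u_k\text{ for all }k\in\mathcal S\}.
\]
Then $\pi-\pi'\in\mathcal M$ and $\dim\mathcal M\ge2N-2|\mathcal S|=2n$. By concavity and Jensen's inequality, $w_k(v,\Gamma_kv)\ge0$ and $w'_k(v,\Gamma_kv)\ge0$ for all $v$. Condition~\ref{con:couple} therefore gives
\begin{equation}\label{eq:onM}
\sum_ip_im_i|\delta V_i|^2<\sum_ip_im_i^{-1}|\delta I_i|^2\qquad\text{on }\mathcal M\setminus\{0\},
\end{equation}
and the same holds for $(m',p')$.

By \eqref{eq:onM}, the map $\delta\pi\mapsto\delta I$ is injective on $\mathcal M$. It is thus a bijection onto $\rr^{2n}$, and $\delta V=L\,\delta I$ on $\mathcal M$ for a real matrix $L$. Inequality \eqref{eq:onM} says that $\|[pm]^{1/2}L[m/p]^{1/2}\|<1$. By Lemma~\ref{le:mean}, it also holds for $\hat m=\sqrt{mm'}$ and $\hat p=\sqrt{pp'}$. With these weights, Lemma~\ref{le:secant} makes the two sides of \eqref{eq:onM} equal at $\pi-\pi'$. Hence $\pi=\pi'$.
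\end{proof}

\begin{remark}[\textit{ZIP loads}]
The proof needs only that the right side of \eqref{eq:secant} be nonpositive. It therefore covers, with $m=|I|/|V|$, loads of fixed power factor for which $s$ is nondecreasing and $m$ is nonincreasing in $|V|$. ZIP loads with nonnegative coefficients and a common power factor are of this type.
\end{remark}

For ideal sources the argument is quantitative.

\begin{theorem}[\textit{Product inequality}]\label{th:product}
Under Assumption~\ref{as:ideal}, distinct equilibria satisfy $\sigma(m)\sigma(m')\ge1$.
\end{theorem}
\begin{proof}
Their differences satisfy $\Delta V=-Z\Delta I$ with $\Delta I\ne0$. With $\hat m=\sqrt{mm'}$, this reads $\hat m^{1/2}\Delta V=-K(\hat m)\,\hat m^{-1/2}\Delta I$. By Lemma~\ref{le:secant}, the vectors $\hat m^{1/2}\Delta V$ and $\hat m^{-1/2}\Delta I$ have equal norms. Thus $1\le\sigma(\hat m)^2\le\sigma(m)\sigma(m')$, by Lemma~\ref{le:mean}.
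\end{proof}

The threshold cannot be raised. Join $n$ loads $S_i=(1-\alpha^2)/4$ to a unit source by separate unit resistors, where $0<\alpha<1$. Each $V_i$ can be $(1\pm\alpha)/2$. This gives $2^n$ equilibria with $\sigma\le(1+\alpha)/(1-\alpha)$.

\section{Exactness of the Certificate}\label{sec:exact}

\subsection{Necessary and Sufficient Conditions}
Fix a solution $(V^*,I^*)$ of \eqref{eq:pf}. The dynamics of a load are seldom known, so we consider a class of them.

\begin{definition}[\textit{Admissible load}]
Consider a continuously differentiable model $\dot\zeta_i=f_i(\zeta_i,V_i)$, $I_i=h_i(\zeta_i,V_i)$, possibly without a state, together with a steady state at $V_i^*$. It is admissible if:
\begin{enumerate}
\item $\partial f_i/\partial\zeta_i$ is Hurwitz at that steady state;
\item all nearby steady states satisfy \eqref{eq:load};
\item its linearized transfer matrix, written as $m_iG_i(\lambda)$, satisfies $\|G_i(\lambda)\|\le1$ for $\re\lambda\ge0$.
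\end{enumerate}
\end{definition}

By \eqref{eq:tangent}, $G_i(0)$ is a fixed orthogonal matrix $G_i^0$. The last requirement thus says that the gain never exceeds its steady-state value. It is the frequency-domain form of delta dissipativity with the supply rate \eqref{eq:supply}.

The static load is admissible, and so is the current lag $T\dot I_i=\bar S_i/\bar V_i-I_i$ with $T>0$. The recovery model $I_i=\zeta_i(\bar S_i/|S_i|)V_i$, $T\dot\zeta_i=|S_i|-\zeta_i|V_i|^2$, is also admissible. In polar coordinates its $G_i$ is diagonal, with entries $(T'\lambda-1)/(T'\lambda+1)$ and $1$, where $T'=T/|V_i^*|^2$.

\begin{definition}[\textit{Robust stability}]
The equilibrium is robustly stable if it is well posed and locally exponentially stable for every choice of admissible loads. Well posed means that the algebraic equation $V=E-Zh(\zeta,V)$ has a nonsingular Jacobian in $V$.
\end{definition}

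\begin{theorem}[\textit{Exactness}]\label{th:exact}
Under Assumptions~\ref{as:ideal} and \ref{as:recip}, the following are equivalent:
\begin{enumerate}
\item $\sigma(m)<1$.
\item There are quadratic supply rates $w_i$, of any form, such that each static load is LDD on $\{|V_i|\ge|V_i^*|\}$, and $\sum_iw_i(\delta V_i,\delta I_i)<0$ whenever $\delta V=-Z\delta I$ and $\delta I\ne0$.
\item The equilibrium is robustly stable.
\end{enumerate}
Consequently, at most one equilibrium is robustly stable. If $\sigma(m)>1$, some admissible loads give a well-posed system whose linearization has an eigenvalue with positive real part.
\end{theorem}
\begin{proof}
Write $K=K(m)$ and $\sigma=\sigma(m)$. A complex symmetric matrix has a Takagi factorization $U\Sigma U^\T$, where $U$ is unitary and $\Sigma$ is the diagonal matrix of its singular values \cite[Sec.~4.4]{horn}. Hence there is $q\neq0$ with
\begin{equation}\label{eq:takagi}
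K\bar q=\sigma q .
\end{equation}

1)$\Rightarrow$2). Use the supply rates \eqref{eq:supply}.

2)$\Rightarrow$1). Suppose $\sigma\ge1$. Put $\delta I=m^{1/2}\bar q$ and $\delta V=-Z\delta I=-\sigma m^{-1/2}q$. Then $|\delta I_i|=(m_i/\sigma)|\delta V_i|$. Choose $W_i$ with $|W_i|^2=\sigma|V_i^*|^2$, and choose its angle so that \eqref{eq:tangent} maps $\delta V_i$ to $\delta I_i$. Since $W_i$ lies in the LDD region, $w_i(\delta V_i,\delta I_i)\ge0$ for every $i$. This contradicts 2).

1)$\Rightarrow$3). Let $G=\operatorname{blkdiag}(G_i)$ and $\Phi(\lambda)=\det(\Id+KG(\lambda))$, with $K$ in its real $2n\times2n$ form. Well-posedness means $\Phi(\infty)\ne0$. In that case the characteristic polynomial of the linearized system is
\begin{equation}\label{eq:char}
\det(\lambda\Id-A)\,\Phi(\lambda)/\Phi(\infty),\qquad A=\operatorname{blkdiag}(\partial f_i/\partial\zeta_i).
\end{equation}
If $\sigma<1$, then $\|KG\|<1$ on the closed right half-plane and at infinity. So the system is well posed and \eqref{eq:char} is Hurwitz.

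3)$\Rightarrow$1). Suppose $\sigma\ge1$. Choose $\theta_i\in\cc$ with $|\theta_i|=1$ and $\theta_iq_i=-\bar q_i$, so that $K[\theta]q=-\sigma q$. Regard $\theta_i$ as a rotation of $\rr^2$ and set
\[
G_i(\lambda)=\ell(\lambda)^2G_i^0+(1-\ell(\lambda))^2\psi(\lambda)\,\theta_i,\qquad \ell(\lambda)=\frac1{1+\tau\lambda},\quad\tau>0 .
\]
Here $\psi=1$ if $\sigma=1$, and $\psi=1/(1+\lambda)$ if $\sigma>1$. Each $G_i$ is stable and $G_i(0)=G_i^0$. On the imaginary axis $|\ell|^2+|1-\ell|^2=1$, so $\|G_i\|\le1$ on the closed right half-plane. To realize $G_i$, add to the current $\bar S_i/\bar V_i$ the output of the filter $m_i(G_i-G_i^0)$ driven by $V_i$. The filter has zero steady-state gain, so this load is admissible.

If $\sigma=1$, then $\Phi(\infty)=0$ and the system is not well posed. If $\sigma>1$, then $\Phi(\infty)=1$. As $\tau\to\infty$, the function $\Phi$ converges to $\det(\Id+K[\theta]/(1+\lambda))$, uniformly on compact subsets of $\re\lambda>0$. The limit vanishes at $\lambda=\sigma-1$ and is not identically zero. By Hurwitz's theorem, $\Phi$ has a zero in $\re\lambda>0$ for large $\tau$. By \eqref{eq:char}, this zero is an eigenvalue.

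Uniqueness follows from Theorem~\ref{th:product}.
\end{proof}

\subsection{Discussion on Conservativeness}
Under Assumption~\ref{as:recip}, $|K|$ is symmetric and nonnegative. Hence
\begin{equation}\label{eq:rowsum}
\sigma(m)\le\rho(|K|)=\rho(|Z|[m]).
\end{equation}
The test $|Z||I|<|V|$ of \cite{cindex} therefore implies $\sigma<1$. The same holds at a fixed point of $V\mapsto E-Z(\bar S/\bar V)$ where the derivative contracts a weighted maximum norm. By the Schwarz lemma, this includes the case in which the map sends a polydisc into a compact subset of itself. Thus contraction and polydisc arguments of the kind used in \cite{wang18,cuisun} locate the robustly stable equilibrium.

Robust stability can be lost before the nose point, where the power flow Jacobian becomes singular. For a uniform $R/X$ ratio the gap has a simple bound.

\begin{proposition}[\textit{Distance to the nose}]
Let $Z=e^{\jj\varphi}R$ with $R$ real and positive definite. Follow a continuous branch of equilibria from $m=0$ to its first point with a singular Jacobian. Suppose that there the angles $\arg V_i+\arg I_i$ lie within $\beta<\pi/2$ of a common value $\beta_0$. Then $1\le\sigma\le1/\cos\beta$ at that point.
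\end{proposition}
\begin{proof}
Put $\mu=I/\bar V$, so that $|\mu|=m$. The Jacobian is singular exactly when $\delta V=Z[\mu]\overline{\delta V}$ has a nonzero solution. This requires $\sigma\ge1$.

Substituting $\delta V=R^{1/2}v$ turns the equation into $v=B\bar v$, where $B=e^{\jj\varphi}R^{1/2}[\mu]R^{1/2}$ is symmetric. By Takagi's factorization, a nonzero solution exists whenever $\|B\|=1$. By continuity, $\|B\|\le1$ at the first singular point. Let $v$ be a real unit eigenvector of $R^{1/2}[m]R^{1/2}$ for its largest eigenvalue, which is $\sigma$. Then $1\ge\re\big(e^{-\jj(\varphi+\beta_0)}v^\T Bv\big)\ge\sigma\cos\beta$.
\end{proof}

\section{Computation of the Certified Equilibrium}\label{sec:comp}
This section uses Assumption~\ref{as:ideal} and supposes that $Z_{ii}\ne0$ for all $i$. For a connected network of resistive-inductive lines with at least one fixed phasor, both the required invertibility and $Z_{ii}\neq0$ are automatic. Indeed, $e^{\jj\pi/4}$ times the restricted admittance matrix has a positive definite Hermitian part, and so does its inverse. The algorithm does not need reciprocity.

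\subsection{Delta Passivity in Logarithmic Coordinates}
Take $x=\log m\in\rr^n$ as the unknown. For $0<\eta\le1$, define
\[
\phi(x):=\log\sigma(e^x),\qquad \Omega_\eta:=\{x:\phi(x)\le-\eta\}.
\]
From \eqref{eq:sigma}, $|\phi(x)-\phi(x')|\le\max_i|x_i-x_i'|$. By Lemma~\ref{le:mean}, $\phi$ is convex, and hence so is $\Omega_\eta$.

Replace load $i$ by the admittance $\chi_ie^{x_i}$, where $\chi_i=\bar S_i/|S_i|$. If $\phi(x)<0$, the resulting linear circuit has a unique solution $V(x)$, given by
\begin{equation}\label{eq:U}
U:=m^{1/2}V(x)=(\Id+K[\chi])^{-1}m^{1/2}E .
\end{equation}
The apparent powers are $s(x):=|U|^2$. The equilibria with $\sigma<1$ correspond exactly to the zeros of
\[
F(x):=s(x)-|S|\qquad\text{in }\{\phi<0\}.
\]

On $\Omega_\eta$ we have $m_i|Z_{ii}|\le\sigma<1$ and $1-\sigma\ge\eta/2$. Thus \eqref{eq:U} gives
\begin{equation}\label{eq:M}
\sum_is_i(x)\le M:=1+\frac4{\eta^2}\sum_i\frac{|E_i|^2}{|Z_{ii}|}.
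\end{equation}

\begin{lemma}[\textit{Delta passivity of the network}]\label{le:passive}
For $x,x'\in\Omega_\eta$ and $d\in\rr^n$,
\begin{align}
d^\T Ds(x)\,d&\ge\frac\eta3\sum_is_i(x)d_i^2,\label{eq:strong}\\
(x-x')^\T\big(s(x)-s(x')\big)&\ge\frac{\eta}{3M}\|s(x)-s(x')\|^2.\label{eq:coco}
\end{align}
Moreover, $V$ is Lipschitz on $\Omega_\eta$ with constant $\Lambda:=2\eta^{-1}\|Z\|\,(M/\min_i|Z_{ii}|)^{1/2}$.
\end{lemma}
\begin{proof}
Let a dot denote the derivative in the direction $d$. Put $a=\bar\chi m^{-1/2}\dot I$ and $b=m^{1/2}\dot V$. The network gives $b=-K[\chi]a$, so $\|b\|\le\sigma\|a\|$. Differentiating $I=\chi e^xV$ and $s=e^x|V|^2$ gives
\[
a_i-b_i=d_iU_i,\qquad \dot s_i=\re\big(\bar U_i(a_i+b_i)\big).
\]
Since $(1-\sigma)/(1+\sigma)\ge\tanh(\eta/2)\ge\eta/3$, we obtain
\[
d^\T\dot s=\|a\|^2-\|b\|^2\ge\frac{1-\sigma}{1+\sigma}\big(\|a\|+\|b\|\big)^2\ge\frac\eta3\|a\pm b\|^2 .
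\]
The minus sign gives \eqref{eq:strong}. The plus sign and \eqref{eq:M} give $d^\T\dot s\ge\eta\|\dot s\|^2/(3M)$. Integrating this along the segment from $x'$ to $x$ and applying Jensen's inequality yields \eqref{eq:coco}. Finally, $\|a\|\le\|a-b\|/(1-\sigma)\le2\sqrt M\|d\|/\eta$ and $\dot V=-Z(\chi m^{1/2}a)$, which gives the Lipschitz bound.
\end{proof}

A small residual now proves that an equilibrium exists. Let $s_0=\min_i|S_i|$.

\begin{lemma}[\textit{Existence}]\label{le:exist}
Let $0<\gamma\le\eta/2$. If $\phi(x)\le-2\eta$ and $\|F(x)\|\le\gamma\eta s_0/6$, then $F$ has a zero $x^*\in\Omega_\eta$ with $\|x^*-x\|\le\gamma$.
\end{lemma}
\begin{proof}
The ball of radius $\eta$ about $x$ lies in $\Omega_\eta$. By \eqref{eq:strong}, $Ds$ is invertible at the points of this ball where $s>0$. Solve $\dot z=-Ds(z)^{-1}F(x)$ with $z(0)=x$. While the solution stays in the ball and $t\le1$, we have $F(z(t))=(1-t)F(x)$. Hence $s_i(z(t))\ge s_0/2$, and \eqref{eq:strong} gives $\|\dot z\|\le6\|F(x)\|/(\eta s_0)\le\gamma$. The solution therefore stays in the compact set $\{\|z-x\|\le\gamma,\ s(z)\ge s_0/2\}$ and extends to $t=1$. Take $x^*=z(1)$.
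\end{proof}

\subsection{Polynomial Time Below the Threshold}
We use the following property of the central-cut ellipsoid method \cite[Sec.~3.2]{gls}. Given $R>r>0$, the method queries rational points $x$ and receives for each a half-space $\{z:c^\T(z-x)\le0\}$. Suppose that some ball of radius $r$ inside $\{\|z\|\le R\}$ lies in all these half-spaces. Then the number of queries is bounded by an explicit polynomial in $n$ and $\log(R/r)$. Each step takes polynomial time.

\begin{theorem}[\textit{Computation}]\label{th:alg}
There is an algorithm with the following property. Its input is $Z,E,S$ with rational real and imaginary parts and all $Z_{ii},S_i\ne0$, together with $\varepsilon,\delta\in(0,1)$. It returns one of two correct answers:
\begin{enumerate}
\item an equilibrium with $\sigma<1$ exists, together with its voltage vector to within $\delta$;
\item no equilibrium has $\sigma\le1-\varepsilon$.
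\end{enumerate}
Its running time is polynomial in the encoding length of $(Z,E,S)$, $\log(1/\varepsilon)$, and $\log(1/\delta)$.
\end{theorem}
\begin{proof}
Set
\[
\eta=\frac\varepsilon4,\qquad \gamma=\min\Big\{\frac\eta2,\frac{\delta}{2\Lambda}\Big\},\qquad
\tau=\frac{\gamma\eta s_0}6,\qquad r=\frac12\min\Big\{\eta,\frac{\eta\tau}{6M}\Big\}.
\]
Suppose that an equilibrium with $\sigma\le1-\varepsilon$ exists, and let $x^*$ be the corresponding zero of $F$. Then $\phi(x^*)\le-4\eta$. At this equilibrium $m_k\le1/|Z_{kk}|$ and $|I_k|^2=m_k|S_k|$. Hence
\[
|V_i|\le|E_i|+\sum_k|Z_{ik}|\,|S_k/Z_{kk}|^{1/2},
\]
which bounds $m_i=|S_i|/|V_i|^2$ from below. We can thus compute from the data a polynomially bounded $R$ with $\|x^*\|\le R-1$.

Run the ellipsoid method and treat a query $x$ by the first applicable rule.
\begin{enumerate}[label=(\alph*)]
\item If $\|x\|>R$, cut with $c=x$.
\item If $\phi(x)\ge-3\eta$, let $q,q'$ be a pair of unit singular vectors of $K$ for $\sigma$. Cut with $c=(|q|^2+|q'|^2)/2$.
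\item If $\phi(x)\le-2\eta$ and $\|F(x)\|\ge\tau/2$, cut with $c=F(x)$.
\item If $\phi(x)\le-2\eta$ and $\|F(x)\|\le\tau$, give answer 1) and output $V(x)$ to within $\delta/2$.
\end{enumerate}
The answer in (d) is correct by Lemmas~\ref{le:passive} and \ref{le:exist}, whether or not $x^*$ exists.

We claim that every cut satisfies
\begin{equation}\label{eq:slack}
c^\T(x^*-x)\le-2r\|c\|.
\end{equation}
This is clear in (a). In (b), with $Kq'=\sigma q$,
\[
\phi(x+td)\ge\log\big|q^\HH e^{t[d]/2}Ke^{t[d]/2}q'\big|=\phi(x)+t\,c^\T d+O(t^2).
\]
So $c$ is a subgradient of the convex function $\phi$, and $c^\T(x^*-x)\le\phi(x^*)-\phi(x)\le-\eta$. Also $n^{-1/2}\le\|c\|\le1$. In (c), inequality \eqref{eq:coco} gives $c^\T(x^*-x)\le-\eta\|c\|^2/(3M)\le-\eta\tau\|c\|/(6M)$. This proves \eqref{eq:slack}.

All cuts therefore keep the ball of radius $r$ about $x^*$. If the query bound is exceeded without reaching (d), then $x^*$ does not exist, and we give answer 2).

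It remains to check precision. The numbers $\log(1/\tau)$ and $\log(1/r)$ are polynomially bounded. The tests in (b)--(d) overlap, so approximate values suffice to select a valid rule. By \eqref{eq:slack}, the ball is still kept if the query is moved by $r/4$ and $c/\|c\|$ is computed with error $r/(8R)$. We may therefore move the query so that all $e^{x_i/2}$ are rationals of polynomial length. Then $K$ is rational, and a top singular pair can be approximated in polynomial time. The same holds for \eqref{eq:U}, because the inverse there has norm at most $2/\eta$.
\end{proof}

No margin has to be known in advance. If an equilibrium with $\sigma<1$ exists, trying $\varepsilon=1/2,1/4,\dots$ finds it in time polynomial in the input length, $\log(1/\delta)$, and $\log(1/(1-\sigma))$.

\subsection{NP-Hardness Above the Threshold}

\begin{theorem}[\textit{Hardness}]\label{th:hard}
Fix $\varepsilon>0$. It is strongly NP-hard to decide whether \eqref{eq:pf} has a solution, even for instances in which every solution has $\sigma\le1+\varepsilon$. This holds with one voltage source, purely resistive or purely inductive lines, and loads that consume nonnegative active and reactive power.
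\end{theorem}
\begin{proof}
We reduce from the following problem. We are given constraints $c$, each a list of four variables with repetition allowed. We must decide whether there are signs $b_i\in\{\pm1\}$ with
\[
B_c:=\sum_{i\in c}b_i=0\qquad\text{for every }c .
\]
Schaefer's theorem \cite{schaefer} states that satisfiability over a Boolean relation is NP-complete unless the relation is 0-valid, 1-valid, Horn, dual Horn, bijunctive, or affine. The relation ``exactly two of four'' contains neither constant tuple. It is not closed under AND, OR, or majority, and its six elements do not form an affine space. So the problem is NP-complete. Let $d_i\ge1$ be the number of occurrences of variable $i$.

\emph{1) The network.} Fix a rational $\alpha\in(0,1)$ with $(1+\alpha)/(1-\alpha)<1+\varepsilon$. Let $\xi\in(0,1/24]$ be a small rational constant. All constants in $O(\cdot)$ below depend only on $\alpha$.

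The source has voltage $1$. Each constraint $c$ has an unloaded \emph{hub}, joined to the source by the impedance $\jj\xi$. Each variable has a load bus, joined to hub $c$ by one unit resistor for each occurrence in $c$. Each constraint also has two load buses $c^+$ and $c^-$. Bus $c^+$ is joined to its hub by the impedance $1$ and to the source by the impedance $\jj$. For $c^-$ these two impedances are exchanged.

Write the hub voltages as $1+h_c$. Every load bus $k$ then satisfies $V_k=e_k-z_kI_k$, where
\[
e_i=1+\frac1{d_i}\sum_{c\ni i}h_c,\quad z_i=\frac1{d_i},\qquad
e_{c^\pm}=1+\frac{1\pm\jj}2h_c,\quad z_{c^\pm}=\frac{1+\jj}2 .
\]
Choose $S_k=t_k/\bar z_k$, with
\[
4t_i=1-\alpha^2,\qquad 4t_{c^+}=1+2\xi-\tfrac12\alpha\xi,\qquad 4t_{c^-}=1-3\xi-\tfrac12\alpha\xi .
\]
The load equation becomes $V_k\overline{(e_k-V_k)}=t_k>0$. This is equivalent to $e_k\ne0$ and
\begin{equation}\label{eq:nu}
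V_k=\nu_ke_k,\qquad \nu_k\in(0,1),\qquad (2\nu_k-1)^2=1-4t_k/|e_k|^2 .
\end{equation}
The current balance at hub $c$ is
\begin{equation}\label{eq:hub}
h_c=\jj\xi\sum_ky_{ck}(V_k-1-h_c).
\end{equation}
The sum runs over six lines, five of admittance $1$ and one of admittance $-\jj$.

\emph{2) A solution gives an assignment.} Let $H=\max_c|h_c|$. Since $|V_k|\le|e_k|\le1+H$, equation \eqref{eq:hub} gives $H\le12\xi(1+H)$. Hence $H\le24\xi$. By \eqref{eq:nu}, there are signs $b_i$ such that
\[
V_i=\tfrac12(1+\alpha b_i)+O(\xi),\qquad V_{c^\pm}=\tfrac12+O(\xi^{1/2}).
\]
Substituting in \eqref{eq:hub} gives $h_c=\frac\xi2(-1-5\jj+\jj\alpha B_c)+O(\xi^{3/2})$. Since $|e_{c^\pm}|^2=1+\re((1\pm\jj)h_c)+|h_c|^2/2$, we get
\begin{equation}\label{eq:disc}
|e_{c^\pm}|^2-4t_{c^\pm}=\tfrac12\alpha\xi\,(1\mp B_c)+O(\xi^{3/2}).
\end{equation}
Both quantities are nonnegative by \eqref{eq:nu}. As $B_c$ is even, this forces $B_c=0$ when $\xi$ is small.

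\emph{3) An assignment gives a solution.} Let $b$ satisfy all constraints, and put $b_{c^\pm}=1$. For $h$ with $H\le24\xi$, define
\[
V_k(h)=\tfrac12e_k\Big(1+b_k\sqrt{\max\{0,\,1-4t_k/|e_k|^2\}}\Big).
\]
With these voltages, the right side of \eqref{eq:hub} maps the polydisc $\{H\le24\xi\}$ continuously into itself. By Brouwer's theorem it has a fixed point. The estimates of Step 2 apply there, so \eqref{eq:disc} holds with $B_c=0$. Also $|e_i|^2-4t_i=\alpha^2+O(\xi)$. For small $\xi$, every $1-4t_k/|e_k|^2$ is therefore positive. So the fixed point satisfies \eqref{eq:nu} and is a solution.

\emph{4) The value of $\sigma$.} At any solution,
\[
\kappa:=\max_k|z_k|m_k=\max_k\frac{1-\nu_k}{\nu_k}\le\frac{1+\alpha}{1-\alpha}+O(\xi^{1/2}).
\]
Set the source voltage to zero and draw currents with $|\delta I_k|\le m_k$. Let $H'$ be the largest resulting hub voltage in modulus. Then $|\delta V_k|\le H'+\kappa$, and the hub equations give $H'\le6\xi(\kappa+2H')$. Thus $H'\le12\xi\kappa$. Every row sum of $|Z|[m]$ is therefore at most $(1+12\xi)\kappa$. By \eqref{eq:rowsum}, $\sigma\le1+\varepsilon$ for small $\xi$.

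The constants $\alpha$ and $\xi$ depend only on $\varepsilon$. All impedances and loads are fixed constants, apart from the factors $d_i$. So the hardness is strong.
\end{proof}

Unlike the problems in \cite{lehmann,bienstock}, these instances have no operating limits. They consist of the power flow equations alone. Their load voltages are near $1/2$, as expected close to impedance matching.

\section{An Illustrative Example}\label{sec:example}

\subsection{Settings}
Two load buses are each joined to a unit source by a unit reactance, and to each other by a unit resistance. The network is meshed, and its $R/X$ ratios differ. Here
\[
E=\begin{bmatrix}1\\1\end{bmatrix},\qquad
Z=\frac{-1}{1+2\jj}\begin{bmatrix}1-\jj&1\\1&1-\jj\end{bmatrix}.
\]

\subsection{The Certified Region}
A $2\times2$ matrix $K$ has norm below one exactly when $|\det K|<1$ and $\operatorname{tr}(K^\HH K)<1+|\det K|^2$. By Theorem~\ref{th:exact}, an equilibrium is robustly stable if and only if
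\[
m_1m_2<\sqrt5,\qquad 2(m_1^2+m_1m_2+m_2^2)<5+m_1^2m_2^2 .
\]
The points $(1.5,0.1)$ and $(0.9,0.9)$ satisfy these inequalities, but their entrywise maximum $(1.5,0.9)$ does not. No single pair of load gain bounds therefore certifies the whole region. This is why different certificates have to be compared.

\subsection{Stability Under Varying Load}
Let $S_1=S_2=P>0$. The symmetric equilibria have $V_i=1/(1+\jj m)$, $P=m/(1+m^2)$, and $\sigma=m$. For $P<1/2$ there are two of them, with parameters $m<1$ and $1/m$. They attain equality in Theorem~\ref{th:product}. The first is robustly stable for every load below the nose at $P=1/2$. Every other equilibrium, symmetric or not, has $\sigma\ge1/m$ and is destabilized by some admissible loads.

For comparison, consider the conditions of \cite{wang18} and \cite{cuisun} in the forms that use no previously known solution. They certify existence up to about $P=0.232$ and $P=0.464$, respectively.

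\section{Concluding Remarks}\label{sec:end}
For reciprocal networks with ideal sources and constant-power loads, strict LDD certificates based on lower voltage bounds certify exactly the robustly stable equilibria. There is at most one such equilibrium. Up to an arbitrarily small margin, its existence can be decided in polynomial time and need not be assumed. Uniqueness and robust stability fail immediately above $\sigma=1$, and so does polynomial-time solvability unless $\mathrm P=\mathrm{NP}$.

The stability statements are local, and an equilibrium with $\sigma>1$ may still be stable for particular load dynamics. For nonlinear sources we have proved only the uniqueness in Theorem~\ref{th:unique}. An exact threshold for networks with PV buses or rotor dynamics remains open.

\end{document}
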